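\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}_n}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Image}{\mathcal{I}}
\newcommand{\Hank}{\mathcal{H}}
\newcommand{\CD}{{}^C\!D^\alpha}

\begin{document}

\title{Exact Asymptotic Size of Informational Images in Analytic Fractional-Order Systems with an Additive Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nonlinear control system with the Caputo derivative of an arbitrary order $\alpha\in(0,1)$, an analytic right-hand side, bounded motions, and a fixed terminal time.
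In the linear case, the history of a motion can be replaced by one finite-dimensional vector, its informational image.
We ask how many continuous parameters of the history are needed in the nonlinear case to determine the terminal state within $\varepsilon$ under every future control.
Suppose that the system has an additive input, which may be arbitrarily small but acts in all directions.
We prove that, at all times outside a discrete set, this number is $(\kappa/(2\pi^2)+o(1))\log^2(1/\varepsilon)$, and the corresponding entropy of the set of histories is $(\kappa/(6\pi^2)+o(1))\log^3(1/\varepsilon)$.
Here $\kappa=\sum_{k\geq0}(r_k-r_{k-1})/(1+(k+1)\alpha)$, where $r_k$ are ranks formed from the derivatives of the right-hand side, and $\kappa=0$ only for linear systems.
The same formulas hold when only one terminal cost with a nonsingular Hessian is to be determined.
For systems without an additive input whose initial velocities do not lie in a hyperplane, we obtain two-sided bounds, which coincide for scalar equations.
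\end{abstract}

\section{Introduction}

In the paper, we study how much has to be remembered about the past of a control system $\CD x=f(t,x,u)$, $x\in\R^n$, of an order $\alpha\in(0,1)$, when the cost depends on the state at a fixed terminal time.
Dynamic programming for such systems takes the whole history of a motion as the position \cite{GomSIAM}.
Gomoyunov \cite{Gom19} showed that, if $f=A(t)x+g(t,u)$, the history can be replaced by a single vector of $\R^n$.
This vector, the informational image, turns the problem into one for an ordinary differential equation.
For nonlinear systems, there are approximate reductions, based on retarded systems \cite{GomDGAA} or on sums of exponentials \cite{BM,BB}.
The latter reach an accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ variables.
These constructions treat all right-hand sides alike, including the linear ones, so they do not tell how many variables a given system really needs.

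We answer this question for analytic systems with bounded motions and an additive input acting in all directions.
This class contains the systems $\CD x=f(t,x,u)+v$ with an arbitrarily small disturbance $\|v\|\leq\delta$.
We admit all continuous images, with no restriction on their form or modulus of continuity.
At all times outside a discrete set, the least dimension of an image of accuracy $\varepsilon$ is
\begin{equation*}
    \Big(\frac{1}{2\pi^2}\sum_{k\geq0}\frac{r_k-r_{k-1}}{1+(k+1)\alpha}+o(1)\Big)\log^2\frac1\varepsilon,
\end{equation*}
where the integers $r_k$ are found by differentiating $f$.
An asymptotically optimal image is made of values of a linear prediction of the motion, as in \cite{Gom19}, but taken at many times that cluster at the current one.
We also find the exact asymptotics of the number of bits in an image.
For a terminal cost with a nonsingular Hessian, we deduce that sums of exponentials have the optimal order of dimension among all auxiliary problems for ordinary differential equations, for every nonlinear system of the class.
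The exact constant in this last problem is not determined here.

The closest lower bounds known to us concern linear models.
They rest on singular values of Hankel operators \cite{Widom}.
In particular, Song \cite{Song} proved that forecasting with a power-law kernel by a linear state-space model takes $\Theta(\log^2(1/\varepsilon))$ states.
Such arguments do not apply to nonlinear images.

Several of our tools are borrowed.
The distance between histories is a quantitative form of the Nerode equivalence \cite{Nerode}.
The use of the Borsuk--Ulam theorem for continuous parameters follows \cite{DHM}, and the notion of entropy is that of \cite{KT}.
Blaschke products with clustered zeros go back to \cite{Newman,Ganelius}; their role in widths of analytic functions is known from \cite{FM}, and the orders $\log^2$ and $\log^3$ occur for Hardy classes in \cite{BH}.
Our main step is to estimate the distance between histories of a nonlinear system from both sides by a weighted norm of analytic functions, with weights prescribed by the ranks $r_k$.

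Sect.~\ref{sec_images} states the problem, defines approximate informational images, and introduces the prediction.
Sect.~\ref{sec_size} defines the ranks and presents the main results, with examples.
All proofs are collected in Appendix.

\section{Informational Images in Nonlinear Systems}
\label{sec_images}

\subsection{Preliminaries}

We fix $n\in\mathbb{N}$, $\alpha\in(0,1)$, and $t_0<\vartheta$.
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $B(R)$ for the closed ball of radius $R$ about the origin, and $\Id$ for the identity matrix.
Logarithms are natural.
We put
\begin{equation*}
    (I^\alpha_s\varphi)(t)=\frac1{\Gamma(\alpha)}\int_s^t(t-\tau)^{\alpha-1}\varphi(\tau)\,\rd\tau .
\end{equation*}
For a bounded measurable $\varphi$, the equation $\CD x=\varphi$ means that $x=x(t_0)+I^\alpha_{t_0}\varphi$.
Such a function $x$ is $\alpha$-H\"older continuous (see, e.g., \cite{Diethelm}).
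A subset of $(t_0,\vartheta)$ is called discrete if it has no accumulation points in $(t_0,\vartheta)$.

\subsection{Statement of the Problem}

We consider the system
\begin{equation}\label{system}
    (\CD x)(t)=f(t,x(t),u(t)),\quad x(t_0)=x_0\in\R^n,\quad u(t)\in\USet,\quad t\in[t_0,\vartheta],
\end{equation}
where $x_0$ is fixed and $\USet$ is a compact subset of a Euclidean space.
The vector $u$ comprises all inputs, including disturbances.
Let $\U(t_1,t_2)$ be the set of measurable functions $[t_1,t_2)\to\USet$, with the $L^1$ metric.
Two conditions are assumed throughout.
\begin{description}
\item[$(A.1)$] For some complex neighborhood $\mathcal O$ of $[t_0,\vartheta]\times\R^n$, the function $f$ extends to a continuous function on $\mathcal O\times\USet$ that is holomorphic in $(t,x)$.
\item[$(A.2)$] There is $R>0$ such that, for every control, the motion exists on $[t_0,\vartheta]$ and stays in $B(R)$.
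\end{description}
Condition $(A.2)$ holds, for instance, if $f$ grows at most linearly in $x$.
As in \cite{Gom19}, the cost functional is
\begin{equation}\label{cost}
    J(u(\cdot))=\sigma(x(\vartheta))+\int_{t_0}^\vartheta\chi(\tau,u(\tau))\,\rd\tau
\end{equation}
with continuous $\sigma$ and $\chi$.

Let $t\in(t_0,\vartheta)$.
By $x(\cdot\mid u,v)$, we denote the motion generated by a past control $u\in\U(t_0,t)$ followed by a future control $v\in\U(t,\vartheta)$.
Its restriction to $[t_0,t]$ is the history generated by $u$.
The optimal result from this position is
\begin{equation*}
    \rho(t,u)=\inf_{v\in\U(t,\vartheta)}\Big(\sigma(x(\vartheta\mid u,v))+\int_t^\vartheta\chi(\tau,v(\tau))\,\rd\tau\Big).
\end{equation*}

\subsection{Approximate Informational Images}

For $u,u'\in\U(t_0,t)$, we define the pseudometrics
\begin{equation}\label{distance}
\begin{aligned}
    d(u,u')&=\sup_{v\in\U(t,\vartheta)}\|x(\vartheta\mid u,v)-x(\vartheta\mid u',v)\|,\\
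    d_\sigma(u,u')&=\sup_{v\in\U(t,\vartheta)}|\sigma(x(\vartheta\mid u,v))-\sigma(x(\vartheta\mid u',v))|.
\end{aligned}
\end{equation}
They measure exactly the error in the optimal result caused by confusing two positions.

\begin{proposition}\label{prop_values}
The supremum of $|\rho(t,u)-\rho(t,u')|$ over all continuous $\chi$ equals $d_\sigma(u,u')$.
Its supremum over all continuous $\chi$ and all $1$-Lipschitz $\sigma$ equals $d(u,u')$.
\end{proposition}

An \emph{$\varepsilon$-image} of dimension $N$ at the time $t$ is a continuous map $\Image:\U(t_0,t)\to\R^N$ such that
\begin{equation*}
    \Image(u)=\Image(u')\quad\Longrightarrow\quad d(u,u')\leq\varepsilon .
\end{equation*}
We denote the least such $N$ by $N(t,\varepsilon)$.
Functions of the history that are continuous in the uniform norm are continuous in this sense.

Without continuity, dimension is meaningless, and we count the values of an image instead.
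Let $H(t,\varepsilon)$ be the logarithm of the least number of sets of $d$-diameter at most $\varepsilon$ that cover $\U(t_0,t)$.
Replacing $d$ by $d_\sigma$, we define $N_\sigma(t,\varepsilon)$ and $H_\sigma(t,\varepsilon)$.
The image constructed in \cite{Gom19} shows that $N(t,0)\leq n$ for linear systems, by which we mean those with $f=A(t)x+g(t,u)$.

\subsection{Prediction of a Motion}

Whenever $t$ is fixed, we move the origin of time to $t$, so that $t_0<0$ and the terminal time is $T=\vartheta-t$.
Future times are denoted by $b$, and past times by $-a$.
For a bounded measurable $\psi$, let
\begin{equation*}
    (\Hank\psi)(b)=\frac1{\Gamma(\alpha)}\int_0^{|t_0|}(a+b)^{\alpha-1}\psi(a)\,\rd a .
\end{equation*}
With a history $w$, we associate $\varphi(a)=(\CD w)(-a)$ and $h=x_0+\Hank\varphi$.
The continuation of $w$ by a control $v$ solves $x=h+I_0^\alpha f(\cdot,x,v)$ on $[0,T]$.

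Let us fix $u_0\in\USet$ and, for $\xi\in B(R)$, put $A_\xi(b)=f_x(b,\xi,u_0)$.
The \emph{prediction} of $w$ is the solution of $y=h+I_0^\alpha(A_\xi y)$, that is, the continuation of $w$ by the homogeneous system $\CD y=A_\xi y$.
For a bounded measurable matrix function $A$, let $P_A$ be the integrable solution of
\begin{equation}\label{adjoint}
    P_A(b)=\frac{(T-b)^{\alpha-1}}{\Gamma(\alpha)}\Id+\frac1{\Gamma(\alpha)}\int_b^T(s-b)^{\alpha-1}P_A(s)A(s)\,\rd s,\quad b<T .
\end{equation}

\begin{proposition}\label{prop_identity}
Let $x$ and $x'$ be the continuations of two histories by the same control $v$, and let $y$ be the difference of their predictions, formed with the same $\xi$.
Then
\begin{equation}\label{identity}
    x(T)-x'(T)=y(T)+\int_0^TP_{\hat A}(b)\big(\hat A(b)-A_\xi(b)\big)y(b)\,\rd b,
\end{equation}
where $\hat A(b)=\int_0^1f_x\big(b,\theta x(b)+(1-\theta)x'(b),v(b)\big)\,\rd\theta$.
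\end{proposition}

For a linear system, the integral in \eqref{identity} vanishes, and the value of the prediction at $T$ is the image from \cite{Gom19}.
In general, we have to find how much of the prediction this integral can detect.

\section{Size of Informational Images}
\label{sec_size}

\subsection{Ranks of the Nonlinearity}

For multi-indices $\nu$, consider the $(n\times n)$-matrices
\begin{equation*}
    c_0(t,x,u)=f_x(t,x,u)-f_x(t,x,u_0),\qquad c_\nu(t,x,u)=\partial_x^\nu f_x(t,x,u),\quad\nu\neq0 .
\end{equation*}
Let $V_k(t,x)\subset\R^n$ be the span of the rows of all $c_\nu(t,x,u)$ with $|\nu|\leq k$ and $u\in\USet$.
It does not depend on $u_0$.
We put $r_{-1}=0$ and
\begin{equation}\label{kappa}
    r_k=\max_{(t,x)\in[t_0,\vartheta]\times\R^n}\dim V_k(t,x),\qquad
    \gamma_k=1+(k+1)\alpha,\qquad
    \kappa=\sum_{k\geq0}\frac{r_k-r_{k-1}}{\gamma_k}.
\end{equation}
Since $r_0\leq r_1\leq\dots\leq n$, there is $K\geq0$ such that $r_k=r_K$ for $k\geq K$.
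Thus, $0\leq\kappa\leq n/(1+\alpha)$, and $\kappa=0$ if and only if the system is linear.

The exponents $\gamma_k$ can be read from \eqref{identity}.
Suppose that both histories end at $\xi$.
At a time $b$, the motions are within $O(b^\alpha)$ of $\xi$, and $y(b)=O(b^\alpha)$.
The component of $y$ orthogonal to $V_{k-1}$ enters the integrand with the factor $O(b^{k\alpha})$.
Hence, its contribution from times of order $b$ is $O(b^{\gamma_k})$.

\subsection{Systems with an Additive Input}

Lower bounds require some action of the inputs.
We use one of the following conditions.
\begin{description}
\item[$(A.3)$] There are $u_0,\dots,u_n\in\USet$ such that the vectors $f(t_0,x_0,u_i)-f(t_0,x_0,u_0)$, $i=1,\dots,n$, are linearly independent.
\item[$(A.4)$] Condition $(A.3)$ holds with points $u_i$ for which the differences $f(t,x,u_i)-f(t,x,u_0)$ do not depend on $x$.
\end{description}
The first one says that $f(t_0,x_0,\USet)$ does not lie in an affine hyperplane.
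The second one is what we mean by an additive input.
It holds for every system $\CD x=f(t,x,u)+v$, $\|v\|\leq\delta$, $\delta>0$, with the input $(u,v)$.

\begin{theorem}\label{th_main}
Let $(A.1)$, $(A.2)$, and $(A.4)$ hold.
Then, for all $t\in(t_0,\vartheta)$ outside a discrete set,
\begin{equation}\label{law}
    \lim_{\varepsilon\to0}\frac{N(t,\varepsilon)}{\log^2(1/\varepsilon)}=\frac{\kappa}{2\pi^2},\qquad
    \lim_{\varepsilon\to0}\frac{H(t,\varepsilon)}{\log^3(1/\varepsilon)}=\frac{\kappa}{6\pi^2}.
\end{equation}
If $\sigma\in C^2(\R^n)$ has an everywhere nonsingular Hessian, then \eqref{law} holds also for $N_\sigma$ and $H_\sigma$.
\end{theorem}

In particular, the limits do not depend on the initial state, the terminal time, or the amplitude of the additive input.

\begin{remark}
The pseudometric $d$ does not increase when two controls are prolonged in the same way.
Fix times $t_0<\tau_1<\dots<\tau_m<\vartheta$ and, at each $\tau_j$, replace the past control by a representative of its set in an optimal covering of diameter $\varepsilon/m$.
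The terminal state changes by at most $\varepsilon$ in total.
Thus, dynamic programming on this partition can be carried out with $\exp H(\tau_j,\varepsilon/m)$ states at the time $\tau_j$.
Any scheme that predicts the terminal state within $\varepsilon$ needs at least $\exp H(\tau_j,2\varepsilon)$ states there.
\end{remark}

\begin{example}
For the disturbed pendulum
\begin{equation*}
    \CD x_1=x_2+v_1,\qquad \CD x_2=-\sin x_1+u+v_2,\qquad |u|\leq1,\quad\|v\|\leq\delta,
\end{equation*}
we have $r_0=0$ and $r_k=1$ for $k\geq1$.
Hence, $\kappa=1/(1+2\alpha)$.
The coordinate $x_2$ enters linearly and does not contribute to the leading term.
\end{example}

\begin{example}
Derivatives of any order may matter.
Let $n\geq2$, $\USet=B(1)$, and
\begin{equation*}
    \CD x_1=\sum_{i=1}^{n-1}x_ix_n^i+u_1,\qquad \CD x_i=u_i,\quad i=2,\dots,n .
\end{equation*}
Condition $(A.2)$ holds because the first equation is affine in $x_1$.
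Here $r_0=0$.
For $k\geq1$, the space $V_k$ is spanned by the last coordinate vector and the first $k$ derivatives of the curve $x_n\mapsto(x_n,\dots,x_n^{n-1},0)$.
So $r_k=\min\{k+1,n\}$, and
\begin{equation*}
    \kappa=\frac{2}{1+2\alpha}+\sum_{j=3}^n\frac1{1+j\alpha}.
\end{equation*}
\end{example}

\subsection{General Systems}

\begin{theorem}\label{th_general}
Let $(A.1)$ and $(A.2)$ hold.
Consider the ratios
\begin{equation*}
    \frac{2\pi^2N(t,\varepsilon)}{\log^2(1/\varepsilon)},\qquad\frac{6\pi^2H(t,\varepsilon)}{\log^3(1/\varepsilon)},\qquad\varepsilon\to0 .
\end{equation*}
\begin{description}
\item[$i)$] For every $t\in(t_0,\vartheta)$, their upper limits are at most $\kappa$.
The bound for $N$ is achieved by images that are functions of the history, continuous in the uniform norm.
\item[$ii)$] Under $(A.3)$, for all $t$ outside a discrete set, their lower limits are at least $r_0/(1+\alpha)$.
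\end{description}
\end{theorem}

If $r_0=0$, then $(A.3)$ implies $(A.4)$.
Therefore, under $(A.1)$--$(A.3)$ and outside a discrete set of times, every nonlinear system has $N$ and $H$ of the exact orders $\log^2(1/\varepsilon)$ and $\log^3(1/\varepsilon)$.
Moreover, \eqref{law} holds if $r_0=0$ or $r_0=r_K$.
This covers all scalar equations satisfying $(A.1)$--$(A.3)$.
They fall into three classes: $\kappa=1/(1+\alpha)$ if $f_x$ depends on $u$, $\kappa=0$ if the equation is linear, and $\kappa=1/(1+2\alpha)$ otherwise.

\begin{example}\label{ex_cancel}
In Theorem~\ref{th_main}, condition $(A.4)$ cannot be replaced by $(A.3)$.
For
\begin{equation*}
    \CD x_1=u_1,\qquad\CD x_2=u_2,\qquad\CD x_3=x_1u_2+x_2^2/2+u_3,\qquad u\in B(1),
\end{equation*}
we have $r_0=1$ and $r_k=2$ for $k\geq1$.
However, the histories of $x_1$ and $x_2$ interact with the future control only through one scalar function.
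As checked in Appendix, the ratio for $N$ in Theorem~\ref{th_general} tends to $1/(1+\alpha)<\kappa$ outside a discrete set of times.
\end{example}

\subsection{Auxiliary Optimal Control Problems}

In \cite{Gom19}, the original problem is replaced by a problem for an ordinary differential equation in which every control has the same cost.
Let us allow any auxiliary problem
\begin{equation}\label{auxiliary}
    \dot z=f_\ast(t,z,u),\quad z(t_0)=z_0\in\R^N,\qquad
    J_\ast(u(\cdot))=\sigma_\ast(z(\vartheta))+\int_{t_0}^\vartheta\chi_\ast(t,z,u)\,\rd t .
\end{equation}
Here $\sigma_\ast$ is arbitrary.
The functions $f_\ast$ and $\chi_\ast$ are measurable in $t$, continuous in $(z,u)$, and Lipschitz in $z$.
Their Lipschitz constants and their values at $z=0$ are bounded by a summable function of $t$, which may depend on $\varepsilon$ in any way.
The singular auxiliary system of \cite{Gom19} is of this type.
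Let $N_\ast(\varepsilon)$ be the least $N$ for which one can have $|J-J_\ast|\leq\varepsilon$ on $\U(t_0,\vartheta)$.

\begin{theorem}\label{th_aux}
Let $(A.1)$, $(A.2)$, and $(A.4)$ hold, let the system be nonlinear, and let $\sigma\in C^2(\R^n)$ have an everywhere nonsingular Hessian.
Then, for some $C>0$,
\begin{equation*}
    \Big(\frac{\kappa}{2\pi^2}-o(1)\Big)\log^2\frac1\varepsilon\leq N_\ast(\varepsilon)\leq C\log^2\frac1\varepsilon,\qquad\varepsilon\to0 .
\end{equation*}
\end{theorem}

The upper bound is the known construction with sums of exponentials.
We do not claim that the constant in the lower bound is attained, since the state of \eqref{auxiliary} must also be updated in continuous time.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{lemma}{0}

Below, $L$ is a large parameter.
Positive constants $C$ and $c$ may depend on the system, on $t$, and on parameters fixed before $L\to\infty$.
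We use Gronwall's inequality in the following form: if $g$ is bounded, $0\leq g\leq g_0+CI^\alpha g$, and $g_0$ is nondecreasing, then $g\leq Cg_0$.
To guarantee existence of solutions, we multiply $f$ by a smooth cutoff equal to one on $B(R+1)$.
This does not change the motions, and the ranks always refer to the original $f$.
All motions are $\alpha$-H\"older with a common constant, and they depend continuously on the control in $L^1$.

We also use relaxed controls $\mu=\sum_i\mu_i(\tau)\delta_{u^i}$, with finitely many points $u^i\in\USet$ and measurable probability weights, putting $f(\tau,x,\mu)=\sum_i\mu_if(\tau,x,u^i)$.
They are approximated by the usual chattering.
Split the interval on which $\mu$ acts into $M$ equal parts and, on each part, apply the values $u^i$ in turn for the times $\int\mu_i$.
The resulting control $u^M$ depends $L^1$-continuously on the weights.
Along the relaxed motion $x$, the function $g=f(\cdot,x,u^M)-f(\cdot,x,\mu)$ is bounded, and its primitive tends to zero uniformly as $M\to\infty$.
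Hence, so does $I^\alpha g$ and, by Gronwall's inequality, so does the difference of the motions.
The convergence is uniform in the weights and in the control applied outside the interval.
Consequently, relaxed motions stay in $B(R)$, the suprema in \eqref{distance} may include relaxed $v$, and $d(u^M,\mu)\to0$ uniformly in the weights for relaxed past controls.

Successive approximations in \eqref{adjoint} give $\|P_A(b)\|\leq C(T-b)^{\alpha-1}$ and show that the resolvent kernel is $O((s-b)^{\alpha-1})$.
By \eqref{adjoint}, $P_A$ is $\alpha$-H\"older on $[0,T/2]$.
Subtracting the equations for $A$ and $A'$, we therefore get
\begin{equation}\label{P_stability}
    \|P_{A'}(b)-P_A(0)\|\leq Cb^\alpha+C\int_0^T\frac{\|A'(s)-A(s)\|}{s^{1-\alpha}(T-s)^{1-\alpha}}\,\rd s,\qquad0\leq b\leq T/2 .
\end{equation}
The constants are uniform for uniformly bounded $A$ and $A'$.

Finally, we fix a probability measure $\mathfrak m$ with support $\USet$ and put
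\begin{equation*}
    M_k(t,x)=\sum_{|\nu|\leq k}\int_\USet c_\nu(t,x,u)^\top c_\nu(t,x,u)\,\mathfrak m(\rd u).
\end{equation*}
This symmetric matrix is analytic in $(t,x)$, and its range is $V_k(t,x)$.

\begin{proof}[Proof of Proposition~\ref{prop_values}]
Clearly, $|\rho(t,u)-\rho(t,u')|\leq d_\sigma(u,u')$.
Let $v\in\U(t,\vartheta)$ be piecewise constant, and let $q(\tau)$ be the distance from $\tau$ to the set formed by $t$ and the switching times of $v$.
Take $\chi(\tau,p)=Mq(\tau)\|p-v(\tau)\|$ for $\tau\geq t$ and $\chi=0$ for $\tau<t$.
This function is continuous.
As $M\to\infty$, nearly optimal controls tend to $v$ in measure, so $\rho(t,u)\to\sigma(x(\vartheta\mid u,v))$, and likewise for $u'$.
Since such $v$ are dense, the first statement follows.
For the second one, note that $d_\sigma\leq d$ if $\sigma$ is $1$-Lipschitz, and take linear $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_identity}]
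The function $z=x-x'-y$ satisfies $z=I_0^\alpha q$, where $q=\hat Az+(\hat A-A_\xi)y$.
Multiplying \eqref{adjoint} with $A=\hat A$ by $q(b)$ and integrating, we get $\int_0^TP_{\hat A}q\,\rd b=z(T)+\int_0^TP_{\hat A}\hat Az\,\rd b$.
This is \eqref{identity}.
The argument applies to relaxed controls as well.
\end{proof}

\subsection*{Analytic Functions with a Cut}

Let $y_\xi[\psi]$ be the solution of $y=\Hank\psi+I_0^\alpha(A_\xi y)$.
The function $y$ in \eqref{identity} is $y_\xi[\varphi-\varphi']$.
Choose $b_0\in(0,\min\{1,T\})$ so that $f(b,\xi,u)$ and each of its derivatives are holomorphic and bounded for $b$ in the complex $b_0$-neighborhood of $[0,T]$, uniformly in $\xi\in B(R)$ and $u\in\USet$.
Let $\Omega$ be this neighborhood cut along $(-\infty,0]$.

\begin{lemma}\label{lem_holomorphic}
Each of the functions $g=\Hank\psi$ and $g=y_\xi[\psi]$ is holomorphic in $\Omega$ and satisfies there $\|g(b)\|\leq C\|\psi\|_\infty$ and $\|g(b)-g(0)\|\leq C\|\psi\|_\infty|b|^\alpha$, uniformly in $\xi\in B(R)$.
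\end{lemma}

\begin{proof}
Splitting the integral at $a=2|b|$, we obtain
\begin{equation}\label{kernel}
    \int_0^\infty|(a+b)^{\alpha-1}-a^{\alpha-1}|\,\rd a\leq C|b|^\alpha,\qquad b\notin(-\infty,0].
\end{equation}
This proves the statement for $\Hank\psi$.
Since $sb\in\Omega$ for $b\in\Omega$ and $s\in(0,1]$, the formula
\begin{equation}\label{rays}
    (I_0^\alpha g)(b)=\frac{b^\alpha}{\Gamma(\alpha)}\int_0^1(1-s)^{\alpha-1}g(sb)\,\rd s
\end{equation}
extends $I_0^\alpha$ to bounded holomorphic functions in $\Omega$.
The $m$-th term of the Neumann series for $y_\xi[\psi]$ is bounded by $C^{m+1}\|\psi\|_\infty|b|^{m\alpha}/\Gamma(1+m\alpha)$, and the lemma follows.
\end{proof}

Let $\theta_i$ be the fractional part of $i\sqrt2$.
For $\gamma\geq1$, we introduce the nodes
\begin{equation*}
    Z(\gamma,L)=\{e^{-l-\theta_i}:\ l=0,1,\dots,\ i=1,2,\dots,\ \gamma l+\pi^2i\leq L\}.
\end{equation*}
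These sets increase with $L$ and decrease with $\gamma$, and
\begin{equation}\label{count}
    |Z(\gamma,L)|=\frac{L^2}{2\pi^2\gamma}+O(L).
\end{equation}
Only $O(L)$ nodes exceed any fixed positive number.

For $\lambda\in(1/2,1)$, let $S$ be the sector $|\arg b|<\pi/\lambda$ on the Riemann surface of the logarithm.
Given also $a_0>0$, let $\Phi(\gamma,L)$ be the real span of the linearly independent functions $(b^{\lambda/2}+\zeta^{\lambda/2})^{-1}$, $\zeta\in Z(\gamma,L)\cap(0,a_0/2]$.

\begin{lemma}\label{lem_nodes}
The following statements hold.
\begin{description}
\item[$i)$] For $b_1\in(0,b_0)$ and $L\geq1$, there is a set $Y(b_1,L)\subset[b_1,T]$ of at most $CL\log(e/b_1)$ points, with $C$ independent of $b_1$, having this property.
If $g$ is holomorphic in $\Omega$, $|g|\leq1$, and $g=0$ on $Y(b_1,L)$, then $|g|\leq e^{-L}$ on $[b_1,T]$.
\item[$ii)$] For $\gamma\geq1$ and $\delta\in(0,1)$, there is $b_1\in(0,b_0)$ having this property for all large $L$.
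If $g$ is holomorphic in the cut disc $\Omega\cap\{|b|<b_0\}$, $|g|\leq1$, and $g=0$ on $Z(\gamma,L)\cap(0,b_0)$, then $b^\gamma|g(b)|\leq e^{-(1-\delta)L}$ for $b\in(0,b_1]$.
\item[$iii)$] Uniformly in $g\in\Phi(\gamma,L)$, we have $\sup_S|g|\leq e^{L/\lambda+o(L)}\sup_{0<b\leq a_0/2}b^\gamma|g(b)|$.
\end{description}
\end{lemma}

\begin{proof}
For $i)$, split $[b_1,T]$ into $O(\log(e/b_1))$ intervals $[p-r,p+r]$ such that the discs $|b-p|<7r$ lie in $\Omega$.
Take $\lceil L\rceil$ points in each interval.
Dividing $g$ by the corresponding linear factors and applying the maximum principle, we get $|g|\leq3^{-L}$ on the interval.

For the other statements, we write $b=e^{-s}$ and denote the nodes by $e^{-s'}$.
Let $G\geq0$ be continuous and supported in $[-\Lambda,\Lambda]$.
Then, uniformly in $s\geq\Lambda+1$,
\begin{equation}\label{equidistribution}
    \sum_{s'}G(s-s')=\frac{(L-\gamma s)_+}{\pi^2}\int_\R G+o(L).
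\end{equation}
Indeed, for each relevant $l$, the index $i$ runs up to $(L-\gamma s)_+/\pi^2+O(1)$.
It remains to apply the equidistribution of $\theta_i$ to the translates of the $1$-periodization of $G$, which form a compact family.
For all $s\geq0$, formula \eqref{equidistribution} holds with the sign $\leq$.
We will apply it to minorants of
\begin{equation*}
    G_0(s)=\log\coth(|s|/4),\qquad\int_\R G_0=\pi^2 .
\end{equation*}

For $ii)$, note that, for $\zeta\in(0,b_0)$, the function
\begin{equation*}
    \frac{\sqrt b-\sqrt\zeta}{\sqrt b+\sqrt\zeta}\cdot\frac{b_0+\sqrt{b\zeta}}{b_0-\sqrt{b\zeta}}
\end{equation*}
has modulus one on the boundary of the cut disc and has a single simple zero inside.
By the maximum principle, $|g|$ is bounded by the product of the moduli of these functions over any set of its zeros $\zeta$.
For $\zeta=e^{-s'}$, the first fraction has modulus $e^{-G_0(s-s')}$.
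Choose $G\leq G_0$ as above with $\int G\geq(1-\delta/3)\pi^2$, and use the $O(\Lambda L)$ nodes with $|s-s'|\leq\Lambda$.
If $b_1$ is small and $b\leq b_1$, these nodes lie in $(0,b_0)$, and the product of the second fractions is at most $e^{\delta L/3}$.
Then \eqref{equidistribution} gives $-\log|g(b)|\geq L-\gamma s-\delta L$ for large $L$.

For $iii)$, the variable $z=b^{\lambda/2}$ maps $S$ onto the right half-plane.
Let $z_p$ be the images of the nodes defining $\Phi(\gamma,L)$.
This space consists of the proper rational functions with the denominator $\prod_p(z+z_p)$, so interpolation gives
\begin{equation*}
    g(z)=\sum_pg(z_p)\frac{2z_p}{z+z_p}\frac{B_p(z)}{B_p(z_p)},\qquad B_p(z)=\prod_{q\neq p}\frac{z-z_q}{z+z_q}.
\end{equation*}
Hence, $\sup_S|g|\leq2\sum_p|g(z_p)|/|B_p(z_p)|$.
If $z_p$ corresponds to the node $e^{-s}$, then
\begin{equation}\label{lagrange}
    -\log|B_p(z_p)|\leq\sum_{s'\neq s}G_0(\lambda(s-s'))\leq(L-\gamma s)_+/\lambda+o(L).
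\end{equation}
To see the last inequality, recall that the distance from $i\sqrt2$ to the integers is at least $c/i$.
So the points $s'$ are $c/L$-separated.
Since $G_0$ is integrable and decreases on $(0,\infty)$, the terms with $|s-s'|<1/\Lambda$ or $|s-s'|>\Lambda$ sum to at most $L$ times a number that tends to zero as $\Lambda\to\infty$.
The remaining terms are estimated by \eqref{equidistribution}.
Finally, $\gamma s+(L-\gamma s)_+/\lambda\leq L/\lambda+\gamma$ at the nodes, and there are $O(L^2)$ of them.
Thus, \eqref{lagrange} implies $iii)$.
\end{proof}

\subsection*{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{th_general}, $i)$]
Fix $\kappa'>\kappa$ and an integer $m>K$ with $\kappa+n/\gamma_m<\kappa'$.
For $\xi\in B(R)$ and $y=y_\xi[\psi]$, define the seminorm
\begin{equation*}
    p_\xi(\psi)=\|y(T)\|+\int_0^T(T-b)^{\alpha-1}\Big(\sum_{|\nu|<m}b^{|\nu|\alpha}\max_{u\in\USet}\|c_\nu(b,\xi,u)y(b)\|+b^{m\alpha}\|y(b)\|\Big)\rd b .
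\end{equation*}
If two histories end within a distance $\eta\leq1$ of $\xi$, their continuations stay within $Cb^\alpha+\eta$ of $\xi$.
Expanding $f_x$ about $\xi$ in \eqref{identity}, we obtain
\begin{equation}\label{d_by_p}
    d(u,u')\leq Cp_\xi(\varphi-\varphi')+C\eta .
\end{equation}

\emph{Sampling.}
Fix a small $\delta>0$ and take $b_1$ from Lemma~\ref{lem_nodes}, $ii)$, common to $\gamma_0,\dots,\gamma_m$.
Let $Z_k=Z(\gamma_k,L)\cap(0,b_0)$, so that $Z_0\supset\dots\supset Z_m$.
Consider the conditions
\begin{equation}\label{samples}
\begin{aligned}
    y(b)&=0,&&b\in\{0\}\cup Y(b_1,L)\cup Z_m,\\
    M_k(b,\xi)y(b)&=0,&&b\in Z_k\setminus Z_{k+1},\quad0\leq k<m .
\end{aligned}
\end{equation}
We write them as $\mathcal M(\xi)\mathbf y=0$, where $\mathbf y$ is the vector of the sampled values of $y$, and $\mathcal M(\xi)$ is block diagonal and smooth in $\xi$.
By \eqref{count} and summation by parts, the rank of $\mathcal M(\xi)$ is at most $(\kappa+n/\gamma_m)L^2/(2\pi^2)+O(L)$.

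Suppose that \eqref{samples} holds and $\|\psi\|_\infty\leq1$.
By Lemmas~\ref{lem_holomorphic} and~\ref{lem_nodes}, $i)$, we have $\|y\|\leq Ce^{-L}$ on $[b_1,T]$.
For $|\nu|=k<m$, the function $b^{-\alpha}c_\nu(b,\xi,u)y(b)$ is holomorphic and bounded in $\Omega$, because $y(0)=0$.
It vanishes on $Z_k$.
Hence, by Lemma~\ref{lem_nodes}, $ii)$,
\begin{equation*}
    b^{k\alpha}\|c_\nu(b,\xi,u)y(b)\|\leq C\min\{1,\ b^{-1}e^{-(1-\delta)L}\},\qquad0<b\leq b_1 .
\end{equation*}
The same bound holds for $b^{m\alpha}\|y(b)\|$.
Thus, $p_\xi(\psi)\leq CLe^{-(1-\delta)L}$.
Replacing $L$ by $L/(1-2\delta)$, with $\delta$ small enough, we obtain for every large $L$ a system of samples such that, for all $\xi\in B(R)$,
\begin{equation}\label{gelfand}
    \operatorname{rank}\mathcal M(\xi)\leq N_L:=\Big\lfloor\frac{\kappa'L^2}{2\pi^2}\Big\rfloor,\qquad
    \mathcal M(\xi)\mathbf y=0\ \Longrightarrow\ p_\xi(\psi)\leq e^{-L}\|\psi\|_\infty .
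\end{equation}

\emph{The image.}
There is a matrix $\Pi$ with $N_L+n+1$ rows that is injective on the range of $\mathcal M(\xi)$ for all $\xi\in B(R)$.
Indeed, let $\mathcal M'(\xi)$ consist of at most $N_L$ fixed columns of $\mathcal M(\xi)$.
The triples $(\Pi,\xi,z)$ with $\mathcal M'(\xi)z\neq0$ and $\Pi\mathcal M'(\xi)z=0$ form a manifold of codimension $N_L+n+1$.
Its dimension is less than that of the space of matrices $\Pi$, so its projection to this space is a null set.
There are finitely many choices of columns.

To a history with the endpoint $\xi$, we assign the vector $(\xi,\Pi\mathcal M(\xi)\mathbf y)$, where now $\mathbf y$ consists of the samples of its prediction.
If two histories have the same vector, then \eqref{d_by_p} and \eqref{gelfand} give $d\leq Ce^{-L}$.
This map is continuous in the uniform norm.
Indeed, the functions $\varphi$ are uniformly bounded and $I^\alpha_{t_0}$ is injective, so uniform convergence of histories implies weak$^*$ convergence of $\varphi$, and hence uniform convergence of $h$.
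Thus, $N(t,Ce^{-L})\leq N_L+2n+1$.

\emph{Entropy.}
Split $B(R)$ into $O(e^{nL})$ cells of diameter at most $e^{-L}$, and take a point $\xi$ in a cell.
By \eqref{d_by_p}, it suffices to cover the ball $\|\psi\|_\infty\leq C_0$, where $C_0=\sup\|f\|$, by sets of $p_\xi$-diameter at most $C_1e^{-L}$.
Here $C_1\geq1+2C_0$ is also a bound for the $p_\xi$-diameter of this ball.

Let a subset of the ball have $p_\xi$-diameter at most $C_1e^{-l}$, and let $l'\geq l$ be large.
Let $X$ be the subspace of all $\psi$ satisfying $\mathcal M(\xi)\mathbf y=0$ in \eqref{gelfand} with $l'$ in place of $L$.
Let $q$ be the norm on $L^\infty/X$ induced by $p_\xi+e^{-l'}\|\cdot\|_\infty$.
By \eqref{gelfand} and the triangle inequality,
\begin{equation*}
    p_\xi(\psi)\leq q(\psi)+e^{-l'}\|\psi\|_\infty .
\end{equation*}
Our subset has $q$-diameter at most $Ce^{-l}$.
A volume argument splits it into at most $(Ce^{l'-l})^{N_{l'}}$ parts of $q$-diameter at most $e^{-l'}$, and their $p_\xi$-diameters are at most $C_1e^{-l'}$.
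Going from $l=0$ to $l=L$ in $M=\lfloor\sqrt L\rfloor$ equal steps, we get
\begin{equation*}
    H(t,Ce^{-L})\leq O(L)+\frac{\kappa'}{2\pi^2}\sum_{i=1}^M\Big(\frac{iL}M\Big)^2\Big(\frac LM+C\Big)=\Big(\frac{\kappa'}{6\pi^2}+o(1)\Big)L^3 .
\end{equation*}
Letting $\kappa'\to\kappa$ completes the proof.
\end{proof}

\subsection*{Lower Bounds}

We assume $(A.3)$, with the points from $(A.4)$ when that condition is used.
Let $\bar x$ be the motion generated by the constant relaxed control $\bar\mu=(n+1)^{-1}\sum_{i=0}^n\delta_{u_i}$, and let $\bar A=f_x(\cdot,\bar x,\bar\mu)$.
The next lemma uses the original time, with $\vartheta$ in place of $T$ in \eqref{adjoint}.

\begin{lemma}\label{lem_times}
For all $t\in(t_0,\vartheta)$ outside a discrete set, the vectors $f(t,\bar x(t),u_i)$ are affinely independent, the matrix $P_{\bar A}(t)$ is invertible, and $\max_x\dim V_k(t,x)=r_k$ for $k\leq K$.
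\end{lemma}

\begin{proof}
For $0<l\leq\vartheta-t_0$, the function $X(s)=\bar x(t_0+ls)$, $s\in[0,1]$, solves
\begin{equation*}
    X=x_0+l^\alpha I_0^\alpha f(t_0+l\,\cdot,X,\bar\mu).
\end{equation*}
This equation is locally holomorphic in $(l,X)\in\mathbb C\times C([0,1],\mathbb C^n)$, and its derivative in $X$ is the identity minus a Volterra operator.
By the implicit function theorem, $\bar x(t_0+l)=X(1)$ is analytic in $l$.
So $\bar x$ and $\bar A$ are analytic on $(t_0,\vartheta]$.

By \eqref{adjoint}, the function $F(t)=(\vartheta-t)^{1-\alpha}P_{\bar A}(t)$ satisfies
\begin{equation*}
    F(t)=\frac{\Id}{\Gamma(\alpha)}+\frac{(\vartheta-t)^\alpha}{\Gamma(\alpha)}\int_0^1s^{\alpha-1}(1-s)^{\alpha-1}(F\bar A)(t+s(\vartheta-t))\,\rd s .
\end{equation*}
Successive approximations converge uniformly in a thin complex sector with the vertex $\vartheta$ containing any given point of $(t_0,\vartheta)$.
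Hence, $F$ is analytic on $(t_0,\vartheta)$, and $F(t)\to\Id/\Gamma(\alpha)$ as $t\to\vartheta$.

Each of the three properties can therefore fail only at zeros of a nontrivial analytic function.
For the first one, it is a determinant that is nonzero near $t_0$.
For the second one, it is $\det F$.
For the third one, it is a suitable $r_k\times r_k$ minor of $M_k(t,x)$ with a fixed $x$.
\end{proof}

We fix such a time and again take it as the origin.
By the first property, there is $a_1>0$ such that any $\psi$ supported in $[0,a_1]$ with small $\|\psi\|_\infty$ can be added to the function $\varphi$ of the history $\bar x$.
More precisely, the perturbed history is generated by a relaxed control on $\{u_0,\dots,u_n\}$, whose weights are the barycentric coordinates of the required velocity and depend continuously on $\psi$.

Adding a small constant on $[0,a_1]$ moves the endpoint over a neighborhood of $\bar x(0)$.
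By analyticity, we can thus make the endpoint $\xi$ satisfy $\dim V_k(0,\xi)=r_k$ for all $k\leq K$.
From now on, $\bar x$ denotes this perturbed history continued by $\bar\mu$, and $\bar A$ is formed along it.
By \eqref{P_stability}, the matrix $\bar P=P_{\bar A}(0)$ remains invertible.
Further small perturbations of the history remain possible.

Choose an orthonormal basis $e_j(0)$, $j=1,\dots,r_K$, of $V_K(0,\xi)$ with $e_j(0)\in V_{k_j}(0,\xi)\ominus V_{k_j-1}(0,\xi)$, where $V_{-1}=\{0\}$.
The matrices $M_k(b,\xi)$ have constant ranks near $b=0$, so the orthogonal projections onto their ranges are analytic.
Projecting $e_j(0)$, we obtain analytic vectors $e_j(b)$ orthogonal to $V_{k_j-1}(b,\xi)$.
Fix $a_0<\min\{a_1,b_0/2\}$ such that they are holomorphic and linearly independent for $|b|\leq2a_0$.
By Taylor's formula,
\begin{equation}\label{vanishing}
    \big\|\partial_x^\nu\big(f_x(b,x,u)-A_\xi(b)\big)e_j(b)\big\|\leq Cb^{(k_j-|\nu|)_+\alpha}
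    \quad\text{if }0\leq b\leq a_0,\ \|x-\xi\|\leq Cb^\alpha .
\end{equation}

Two cases are treated together.
Under $(A.4)$, we keep all indices $j$.
Under $(A.3)$ alone, we keep only those with $k_j=0$.
Put $\kappa_\ast=\sum_j1/\gamma_{k_j}$, which equals $\kappa$ or $r_0/(1+\alpha)$, respectively.
We may assume that $\kappa_\ast>0$.

Fix $\lambda\in(1/2,1)$, and let $\Phi(l)=\prod_j\Phi(\gamma_{k_j},l)$.
These spaces increase with $l$, and $\dim\Phi(l)=\kappa_\ast l^2/(2\pi^2)+O(l)$.
For $\phi=(\phi_j)\in\Phi(L)$, we put
\begin{equation*}
    \|\phi\|=\max_j\sup_S|\phi_j|,\qquad
    [\phi]=\max_j\sup_{0<b\leq a_0/2}L^{k_j}b^{\gamma_{k_j}}|\phi_j(b)|,\qquad
    y^\circ(b)=b^\alpha\sum_j\phi_j(b)e_j(b).
\end{equation*}
Lemma~\ref{lem_nodes}, $iii)$, gives
\begin{equation}\label{inverse}
    \|\phi\|\leq e^{l/\lambda+o(l)}[\phi],\qquad\phi\in\Phi(l),\quad l\leq L .
\end{equation}
In particular, $\|\phi\|\leq e^{2L}[\phi]$ on $\Phi(L)$ for large $L$.
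Let $b_L=e^{-\sqrt L}$.
We first show that the functions $y^\circ$ can be realized as differences of predictions.

\begin{lemma}\label{lem_past}
There are a linear map $\phi\mapsto\psi_\phi$ into functions supported in $[0,a_0]$, with $\|\psi_\phi\|_\infty\leq C\|\phi\|$, and a subspace $W\subset\Phi(L)$ of codimension $O(L^{3/2})$ with the following property.
For $\phi\in W$, we have $(\Hank\psi_\phi)(0)=0$, and $y=y_\xi[\psi_\phi]$ satisfies
\begin{equation}\label{localized}
    \|y-y^\circ\|\leq Ce^{-L}[\phi]\ \text{ on }[0,a_0/2],\qquad\|y\|\leq Ce^{-L}[\phi]\ \text{ on }[b_L,T].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rays}, the function $h^\circ=y^\circ-I_0^\alpha(A_\xi y^\circ)$ is holomorphic in $S\cap\{|b|<2a_0\}$ and bounded there by $C\|\phi\||b|^\alpha$.
It is real for $b>0$.
The ray $\arg b=\pi$ is interior to $S$.
Hence, by Cauchy's estimate, $g(a)=\operatorname{Im}h^\circ(ae^{i\pi})$ satisfies $g(0)=0$ and $\|g'(a)\|\leq C\|\phi\|a^{\alpha-1}$ on $(0,a_0]$.
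Put
\begin{equation*}
    \psi_\phi=-\frac{I_0^{1-\alpha}g'}{\sin\pi\alpha}\quad\text{on }(0,a_0),\qquad\psi_\phi=0\quad\text{elsewhere}.
\end{equation*}
Then $\|\psi_\phi\|_\infty\leq C\|\phi\|$.
The function $\Hank\psi_\phi$ extends continuously to the closed upper half-plane, and
\begin{equation*}
    \operatorname{Im}(\Hank\psi_\phi)(-a+i0)=-\sin(\pi\alpha)\,(I_0^\alpha\psi_\phi)(a)=g(a),\qquad0<a<a_0 .
\end{equation*}
So $q=\Hank\psi_\phi-h^\circ$, considered in the upper half of the disc $|b|<a_0$, is real on the diameter.
By reflection, $q$ is holomorphic in the whole disc, where it is bounded by $C\|\phi\|$.

Define $W$ by requiring that the first $\lceil5L\rceil$ Taylor coefficients of $q$ at zero vanish and that $y=0$ on $Y(b_L,3L)$.
These are $O(L^{3/2})$ linear conditions.
They give $(\Hank\psi_\phi)(0)=q(0)=0$, $\|q\|\leq Ce^{-3L}\|\phi\|$ on $[0,a_0/2]$, and $\|y\|\leq Ce^{-3L}\|\phi\|$ on $[b_L,T]$.
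Since $y-y^\circ=q+I_0^\alpha(A_\xi(y-y^\circ))$ and $\|\phi\|\leq e^{2L}[\phi]$, we arrive at \eqref{localized}.
\end{proof}

For $\phi\in W$ with $\|\phi\|\leq b_L$, let $\mu_\phi$ be the relaxed past control corresponding to the perturbation $\psi_\phi$.
It depends continuously on $\phi$.
Next, we show that future controls distinguish these histories.

\begin{lemma}\label{lem_future}
For large $L$ and all $\phi^1,\phi^2\in W$ with $\|\phi^1\|,\|\phi^2\|\leq b_L$,
\begin{equation*}
    d(\mu_{\phi^1},\mu_{\phi^2})\geq L^{-C}[\phi^1-\phi^2].
\end{equation*}
Under $(A.4)$, the same holds for $d_\sigma$ if $\sigma\in C^2$ has a nonsingular Hessian.
\end{lemma}

\begin{proof}
Let $\phi=\phi^1-\phi^2\neq0$, let $y$ and $y^\circ$ correspond to $\phi$, and put
\begin{equation*}
    D=d(\mu_{\phi^1},\mu_{\phi^2})+Lb_L^\alpha[\phi].
\end{equation*}
Since $b_L^\alpha$ decreases faster than any power of $L$, it suffices to prove that $D\geq L^{-C}[\phi]$.

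\emph{Step 1: reduction to an integral linear in $\phi$.}
Let $v$ be a relaxed future control equal to $\bar\mu$ for $b>2b_L$.
Let $\tilde x$, $x^1$, and $x^2$ be the continuations by $v$ of the history $\bar x$ and of the two perturbed histories.
By Lemmas~\ref{lem_holomorphic} and~\ref{lem_past} and Gronwall's inequality,
\begin{equation}\label{closeness}
    \|x^i(b)-\tilde x(b)\|\leq Cb_Lb^\alpha,\qquad\|\tilde x(b)-\bar x(b)\|\leq Cb_L^\alpha,\qquad b\in[0,T].
\end{equation}
We apply \eqref{identity} to $x^1$ and $x^2$.
By \eqref{P_stability} and \eqref{closeness}, $P_{\hat A}(b)=\bar P+O(b_L^\alpha)$ for $b\leq2b_L$.
Put $\Theta(b)=\sum_jb^{\gamma_{k_j}-1}|\phi_j(b)|$.
From \eqref{vanishing} with $|\nu|\leq1$ and \eqref{closeness}, we get on $[0,2b_L]$
\begin{equation*}
    \|(f_x(b,\tilde x,v)-A_\xi)y^\circ\|\leq C\Theta,\qquad\|(\hat A-f_x(b,\tilde x,v))y^\circ\|\leq Cb_L\Theta .
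\end{equation*}
Also, $\Theta(b)\leq C[\phi]\min\{b^{-1},e^{2L}\}$, so $\int_0^{2b_L}\Theta\,\rd b\leq CL[\phi]$.
Together with \eqref{localized}, this yields
\begin{equation}\label{linearized}
    x^1(T)-x^2(T)=\bar PQ(v)+O(Lb_L^\alpha[\phi]),\qquad
    Q(v)=\int_0^{2b_L}\big(f_x(b,\tilde x,v)-A_\xi\big)y^\circ\,\rd b,
\end{equation}
and $\|Q(v)\|\leq CL[\phi]$.
As $\bar P$ is invertible,
\begin{equation}\label{Q_bound}
    \|Q(v)\|\leq CD\quad\text{for all such }v .
\end{equation}

\emph{Step 2: the critical time.}
By \eqref{localized} and the independence of the vectors $e_j$, we have $b^\alpha|\phi_j(b)|\leq Ce^{-L}[\phi]$ on $[b_L,a_0/2]$.
So the maximum defining $[\phi]$ is attained at some $b_\ast<b_L$ and some index $j_\ast$.
Put
\begin{equation*}
    k=k_{j_\ast},\qquad E=L^{-k}[\phi],\qquad\omega=L^{-3},\qquad\Delta=[b_\ast,b_\ast+\omega b_\ast].
\end{equation*}
The vector $\hat e=b_\ast^{\gamma_k}\sum_{k_j=k}\phi_j(b_\ast)e_j(0)$ lies in $V_k(0,\xi)\ominus V_{k-1}(0,\xi)$, and $\|\hat e\|\geq E$.
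By the definition of $V_k$, there are $\nu$ with $|\nu|=k$ and $u\in\USet$ such that
\begin{equation}\label{detected}
    \|c_\nu(0,\xi,u)\hat e\|\geq cE .
\end{equation}
We claim that, uniformly in $b\in\Delta$,
\begin{equation}\label{frozen}
    b_\ast^{1+k\alpha}c_\nu(b,\bar x(b),u)y^\circ(b)=c_\nu(0,\xi,u)\hat e+O(E/L).
\end{equation}
The terms of $y^\circ$ with $k_j<k$ contribute $O(b_\ast^\alpha[\phi])=O(E/L)$.
By \eqref{vanishing}, those with $k_j>k$ contribute $O(b_\ast^{\gamma_{k_j}}|\phi_j(b)|)=O(L^{-k_j}[\phi])=O(E/L)$.

Let $k_j=k$.
Then $|\phi_j|\leq Eb_\ast^{-\gamma_k}$ on $[b_\ast,2b_\ast]$, and $|\phi_j|\leq e^{2L}[\phi]$ in the disc $|b-3b_\ast/2|<3b_\ast/2$.
Consider the Taylor polynomial of $\phi_j$ of degree $\lceil3L\rceil$ at the center of this disc.
On $[b_\ast,2b_\ast]$, the remainder and $b_\ast$ times its derivative are $O(L3^{-3L}e^{2L}[\phi])=O(E)$.
Markov's inequality for the polynomial now gives $|\phi_j'|\leq CL^2Eb_\ast^{-\gamma_k-1}$ on $[b_\ast,2b_\ast]$.
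So $b_\ast^{\gamma_k}\phi_j$ varies by $O(E/L)$ on $\Delta$.
The remaining factor $(b/b_\ast)^\alpha c_\nu(b,\bar x(b),u)e_j(b)$ equals $c_\nu(0,\xi,u)e_j(0)+O(\omega+b_\ast^\alpha)$.
This proves \eqref{frozen}.

Fix a nonzero $\beta_0\in C_c^\infty(0,1)$ with $\beta_0\geq0$, and let $\beta(b)=\beta_0((b-b_\ast)/(\omega b_\ast))$.
In the next step, we show that
\begin{equation}\label{moment}
    (\omega b_\ast)^{k\alpha}\Big\|\int_\Delta\beta^k(b)\,c_\nu(b,\bar x(b),u)y^\circ(b)\,\rd b\Big\|\leq CD,
\end{equation}
where $\beta^0=1$.
By \eqref{detected} and \eqref{frozen}, the left-hand side is at least $c\omega^{1+k\alpha}E$.
Thus, \eqref{moment} gives $D\geq L^{-C}[\phi]$, as required.

\emph{Step 3: test controls.}
Suppose that $(A.4)$ holds.
Let $\delta_0>0$ be a small constant, $X\in B(1)$, and $\eta\in[0,\delta_0]$.
On $[0,2b_L]$, we prescribe the motion and seek the control in the form
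\begin{equation*}
    \tilde x=\bar x+\delta_0(\omega b_\ast)^\alpha\beta X,\qquad
    v=\sum_{i=0}^nv_i(b)\delta_{u_i}+\eta\mathbf 1_\Delta(\delta_u-\delta_{u_0}),\qquad\sum_iv_i=1 .
\end{equation*}
By scaling, $\|\CD(\tilde x-\bar x)\|\leq C\delta_0$.
By affine independence, the equation $f(b,\tilde x,v)=\CD\tilde x$ has a solution with $v_i=(n+1)^{-1}+O(\delta_0)$.
So $v$ is a relaxed control.
Condition $(A.4)$ gives
\begin{equation*}
    f_x(b,\tilde x,v)=f_x(b,\tilde x,u_0)+\eta\mathbf 1_\Delta c_0(b,\tilde x,u).
\end{equation*}
We expand $Q(v)$ in $X$ up to degree $K$.
The remainder is at most $Cb_\ast^{(K+1)\alpha}\int_\Delta\|y^\circ\|\,\rd b\leq Cb_\ast^\alpha[\phi]\leq CD$.
By \eqref{Q_bound}, the resulting polynomial in $(X,\eta)$ is $O(D)$ on $B(1)\times[0,\delta_0]$.
Its degree is bounded, so its coefficients are $O(D)$.
If $k=0$, the coefficient of $\eta$ gives \eqref{moment}.
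If $k\geq1$, the sum of the coefficients of $X^\nu$ and $\eta X^\nu$ gives \eqref{moment}.

Under $(A.3)$ alone, all $k_j$ are zero, so $k=0$ and $\|y^\circ\|\leq C\Theta$.
Take $v=\bar\mu+(n+1)^{-1}\mathbf 1_\Delta(\delta_u-\delta_{u_0})$.
By \eqref{closeness},
\begin{equation*}
    Q(v)-Q(\bar\mu)=\frac1{n+1}\int_\Delta c_0(b,\bar x,u)y^\circ\,\rd b+O(Lb_L^\alpha[\phi]),
\end{equation*}
and \eqref{moment} again follows from \eqref{Q_bound}.

\emph{Step 4: a single terminal cost.}
It suffices to prove \eqref{Q_bound} with $d_\sigma$ in the definition of $D$.
By $(A.4)$ and analyticity, the vectors $f(b,x,u_i)$ are affinely independent for $b\in[T-2\delta,T-\delta]$ if $\delta$ is small.
Changing the weights of $\bar\mu$ on this interval, we can add any sufficiently small constant vector $z$ to the right-hand side without changing the function $f_x$.
The motion changes only on $[T-2\delta,T]$, by $O(\delta^\alpha\|z\|)$.
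Its terminal state becomes
\begin{equation*}
    x^z=\bar x(T)+c_\alpha\delta^\alpha z+O(\delta^{2\alpha}\|z\|),\qquad c_\alpha=(2^\alpha-1)/\Gamma(1+\alpha).
\end{equation*}
By \eqref{P_stability}, the matrix $\bar P$ becomes $P^z=\bar P+O(\delta^{2\alpha}\|z\|)$.
Hence, the rows $p(z)=\sigma_x(x^z)P^z$ satisfy
\begin{equation*}
    p(z)-p(0)=c_\alpha\delta^\alpha\big(z^\top\sigma_{xx}(\bar x(T))\bar P+o(1)\|z\|\big),\qquad\delta\to0 .
\end{equation*}
So we can fix $\delta$ and $z_0,\dots,z_n$, independently of $L$, such that the rows $p(z_i)$ span $\R^n$.
Step~1 applies to each of these modifications of $\bar\mu$, with the same $Q(v)$.
By \eqref{closeness} and \eqref{linearized},
\begin{equation*}
    \sigma(x^1(T))-\sigma(x^2(T))=p(z_i)Q(v)+O(Lb_L^\alpha[\phi]).
\end{equation*}
This gives \eqref{Q_bound}, and Steps~2 and~3 are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main} and Theorem~\ref{th_general}, $ii)$]
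The upper bounds follow from Theorem~\ref{th_general}, $i)$, and $d_\sigma\leq Cd$.
We prove the lower bounds with the constant $\kappa_\ast$; the argument for $d_\sigma$ is the same.
Let $\varepsilon=e^{-L/\lambda^2}$.
By chattering, choose ordinary controls $u_\phi$, continuous in $\phi\in W$, $\|\phi\|\leq b_L$, with $d(u_\phi,\mu_\phi)\leq\varepsilon$.

If $\|\phi\|=b_L$, then Lemma~\ref{lem_future} and \eqref{inverse} give
\begin{equation*}
    d(u_\phi,u_{-\phi})\geq e^{-L/\lambda-o(L)}-2\varepsilon>\varepsilon .
\end{equation*}
By the Borsuk--Ulam theorem, a continuous map from a sphere of $W$ to $\R^N$ with $N<\dim W$ identifies two antipodal points.
Therefore,
\begin{equation*}
    N(t,\varepsilon)\geq\dim W=\Big(\frac{\kappa_\ast}{2\pi^2}-o(1)\Big)\lambda^4\log^2\frac1\varepsilon .
\end{equation*}

For the entropy, fix an integer $M\geq2$ and put
\begin{equation*}
    l_i=iL/M,\qquad W_i=W\cap\Phi(l_i),\qquad\delta_i=b_Le^{-(L-l_i)/\lambda},\qquad i=1,\dots,M .
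\end{equation*}
The spaces $W_i$ increase, and $\dim W_i\geq\kappa_\ast l_i^2/(2\pi^2)-O(L^{3/2})$.
For $i<M$, take a maximal $\delta_i$-separated set in the ball of radius $\delta_{i+1}/(4M)$ of $W_i$.
By comparison of volumes, it has at least $(e^{L/M}/(4M))^{\dim W_i}$ points.
Form all sums with one term from each of these sets.
Their norms are at most $b_L$.
If $i$ is the largest index at which two choices differ, the difference of the sums lies in $W_i$ and has norm at least $\delta_i/2$.
By Lemma~\ref{lem_future} and \eqref{inverse} with $l=l_i$, the corresponding controls are at a distance of at least $e^{-L/\lambda-o(L)}-2\varepsilon>\varepsilon$.
Hence,
\begin{equation*}
    H(t,\varepsilon)\geq\Big(\frac{\kappa_\ast}{2\pi^2}\sum_{i=1}^{M-1}\frac{i^2}{M^3}-o(1)\Big)\lambda^6\log^3\frac1\varepsilon .
\end{equation*}
It remains to let $M\to\infty$ and $\lambda\to1$.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex_cancel}]
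The lower bound is Theorem~\ref{th_general}, $ii)$.
Substitute $x_i=h_i+I_0^\alpha u_i$, $i=1,2$, into the third equation.
The history then affects $x(T)$ only through the three numbers $h_1(T)$, $h_2(T)$, $h_3(T)+(I_0^\alpha h_2^2)(T)/2$ and the term $(I_0^\alpha(gu_2))(T)$, where
\begin{equation*}
    g(b)=h_1(b)+(T-b)^\alpha\tilde h(b),\qquad
    \tilde h(b)=\frac1{\Gamma(\alpha)}\int_0^1s^{\alpha-1}(1-s)^{\alpha-1}h_2(sT+(1-s)b)\,\rd s .
\end{equation*}
The functions $h_1$ and $\tilde h$ are holomorphic and uniformly bounded in $\Omega$.
By \eqref{kernel}, $|g(b)-g(0)|\leq C|b|^\alpha$ in the cut disc.
Record the three numbers, the values of $g$ at zero and on $Z(\gamma_0,L)\cap(0,b_0)$, and the values of $h_1$ and $\tilde h$ on $Y(b_1,L)$.
By Lemma~\ref{lem_nodes}, this is a $CLe^{-(1-\delta)L}$-image of dimension $L^2/(2\pi^2\gamma_0)+O(L)$, and $\delta>0$ is arbitrary.
\end{proof}

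\begin{proof}[Proof of Theorem~\ref{th_aux}]
Suppose that $|J-J_\ast|\leq\varepsilon$.
Then $\sigma(x(\vartheta))$ is within $\varepsilon$ of $\sigma_\ast(z(\vartheta))+\int_{t_0}^\vartheta(\chi_\ast-\chi)\,\rd\tau$.
Therefore, the continuous map $u\mapsto\big(z(t),\int_{t_0}^t(\chi_\ast-\chi)\,\rd\tau\big)$ is a $2\varepsilon$-image with respect to $d_\sigma$.
So $N_\ast(\varepsilon)+1\geq N_\sigma(t,2\varepsilon)$ for every $t$, and Theorem~\ref{th_main} gives the lower bound.

For the upper bound, we use the following fact from \cite{BM}.
The trapezoidal rule with a step $\delta$ for
\begin{equation*}
    \tau^{\alpha-1}=\frac1{\Gamma(1-\alpha)}\int_\R e^{(1-\alpha)s-\tau e^s}\,\rd s
\end{equation*}
has relative error $O(e^{-c/\delta})$, uniformly in $\tau>0$.
Let $L=\log(1/\varepsilon)$ and $\delta=c/L$.
The term at a node $s$ has norm $O(\delta\min\{e^{(1-\alpha)s},e^{-\alpha s}\})$ in $L^1(0,\vartheta-t_0)$, so we may drop the nodes with $|s|>CL$.
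We obtain a sum $\sum_iq_ie^{-p_i\tau}$ of $O(L^2)$ terms that is within $C\varepsilon$ of $\tau^{\alpha-1}/\Gamma(\alpha)$ in $L^1$.
Consider the system
\begin{equation*}
    \dot z_i=-p_iz_i+f(t,\hat x,u),\quad z_i(t_0)=0,\qquad\hat x=x_0+\sum_iq_iz_i,
\end{equation*}
with the cut-off function $f$.
Gronwall's inequality gives $\|x-\hat x\|\leq C\varepsilon$ for every control.
Taking $\sigma_\ast(z)=\sigma(\hat x)$ and $\chi_\ast=\chi$ and rescaling $\varepsilon$, we complete the proof.
\end{proof}

\end{document}
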